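\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1in]{geometry}

\def\II{\mathcal{I}}
\def\DD{\mathcal{D}}
\def\E{\mathrm{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Enc{\mathrm{Enc}}

\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\bf The Price of Asymmetry in Parsimonious Factor Models for Multivariate Extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model for high-dimensional extremes should reproduce asymmetric dependence, have few parameters and be cheap to fit. We determine how far these aims are compatible when no structure is assumed for the true dependence. We show that all $k$-variate margins of \emph{every} $d$-variate extreme-value distribution are reproduced, to relative error $\eps$, by a single additive factor model with $k^{O(1/\eps)}d\log d$ non-zero loadings, and that $k^{\Omega(1/\eps)}d\log d$ loadings can be necessary. The model has no mass on the boundary of its support, its Pareto density is explicit and computable in time linear in the number of loadings, and it is fitted by sorting the data. The exponential cost appears as soon as one asymmetry coefficient per pair has to be matched, whereas extremal coefficients alone have a polynomial cost. No other model class removes the corresponding statistical difficulty. For sample sizes $(\log d)^2\le n\le d^{\gamma}$, $\gamma<1$, our estimator has error $O(1/\log n)$ on all pairs. If one-way functions exist, this rate is optimal among all polynomial-time procedures that return a model one can simulate, although an almost parametric rate is attainable with unlimited computation.
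\end{abstract}

\section{Introduction}

Floods, heatwaves and market crashes are now recorded at very many sites or assets at once, and assessing their risk requires a joint model for the tail. The events of concern are rarer than anything in the sample, so the model has to be max-stable, or of generalized Pareto type, since this is the property that justifies extrapolation (de Haan and Ferreira, 2006). It should also be flexible enough to describe asymmetric dependence, parsimonious, and scalable in the dimension $d$.

The usual choices each give something up. The model of H\"usler and Reiss (1989) has $d(d-1)/2$ parameters, yet all its pairs are exchangeable. Skewed versions relax this in a particular parametric direction (e.g., Zhong et al., 2024). Building on Krupskii et al.\ (2018), Krupskii and B\'eranger (2025) obtained asymmetric limits by letting a common factor act on a random subset of the variables. They put forward the three requirements together, and ended by asking for parsimonious factor models without boundary mass and for extensions with several factors. All these extensions contain some asymmetric distributions, but none is guaranteed to come close to the distribution of the data.

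Guarantees of that kind exist for larger models. Max-linear models are dense (Foug\`eres et al., 2013), although discretising the spectral measure takes exponentially many factors. The sparsification theorem of Jambulapati et al.\ (2023) reduces the number of factors to $d$, up to logarithms, but leaves about $d^2$ loadings. Sparse loadings have so far been an assumption on the truth (Engelke and Ivanovs, 2021; Boulin and B\"ucher, 2026). Without such assumptions, the empirical tail dependence function estimates all low-dimensional margins even when $d$ is exponentially large (Goix et al., 2015; B\"ucher et al., 2026). However, it is not the dependence function of any distribution, and the projections that repair it (Gudendorf and Segers, 2012; Marcon et al., 2017) use bases that grow rapidly with $d$. Deciding whether a matrix of extremal coefficients is exactly realisable is NP-complete (Jan{\ss}en et al., 2023), which leaves open what can be done approximately.

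In this paper, we determine the trade-off between the three requirements, with flexibility measured on all margins of a given order $k$. Our main result is that sparsity need not be assumed. The number of loadings needed to approximate an arbitrary extreme-value distribution to accuracy $\eps$ is
$$
k^{\Theta(1/\eps)}\, d\log d ,
$$
and this is achieved by multi-factor models with no boundary mass and an explicit density. We then show that such a model can be read off the ranks of the data. Finally, under the standard minimal assumption of cryptography, we prove that its rate of convergence for pairs cannot be improved in high dimensions by any polynomial-time method, whatever simulable model that method fits. The other results are unconditional.

Several ingredients have precedents. Smoothing a max-linear model by independent noise goes back at least to Reich and Shaby (2012). The special case of our estimator that matches only extremal coefficients is a rank sketch in the sense of Cohen (1997), and yields a model of the type studied by Strokorb and Schlather (2015). Accumulating small errors along a recursive structure is familiar from lower bounds for dimension reduction in $\ell_1$ (Brinkman and Charikar, 2005). The combination of digital signatures and probabilistically checkable proofs is due to Ullman and Vadhan (2020), following Dwork et al.\ (2009). In their setting, a privacy constraint prevents the algorithm from returning the observed data. There is no such constraint here, and the new point is that max-stability itself forces an accurate model to contain patterns that were never observed.

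Section~\ref{sec:back} fixes the notation. Section~\ref{sec:model} introduces the models and states the main result. Section~\ref{sec:inf} treats estimation and its computational limits, and Section~\ref{sec:concl} concludes. The propositions are proved in Appendix~\ref{sec:app}.

\section{Background}
\label{sec:back}

Throughout, $\II=\{1,\ldots,d\}$ and $\bm e_i$ is the $i$-th unit vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute.

\subsection{Extremal dependence and its summaries}

A max-stable vector $\bm X$ with unit Fr\'echet margins satisfies $\Pr(x_iX_i\le1,\ i\in\II)=\exp\{-\ell(\bm x)\}$ for $\bm x\in[0,\infty)^d$, where $\ell$ is the stable tail dependence function. These are exactly the functions
\begin{equation}
\label{eq:spec}
\ell(\bm x)=\int\max_{i\in\II}x_if_i\,d\mu,\qquad f_i\ge0,\quad\int f_i\,d\mu=1,
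\end{equation}
for some measure $\mu$ (de Haan and Ferreira, 2006, Chap.~6). One can always write $\ell(\bm x)=\E\max_ix_iW_i$ for a \emph{spectral vector} $\bm W\in[0,d]^d$ with unit means. The function $\ell$ is non-decreasing, convex and homogeneous, and $\max_ix_i\le\ell(\bm x)\le\sum_ix_i$.

We measure the error of a model $\hat\ell$ on the margins of order $k$ by
$$
\DD_k(\hat\ell,\ell)=\sup\left\{|\hat\ell(\bm x)/\ell(\bm x)-1|:\ \bm x\neq\bm 0\text{ has at most $k$ non-zero coordinates}\right\}.
$$
A much weaker criterion looks at two numbers per pair. With $\ell_{ij}(x,y)=\int\max(xf_i,yf_j)\,d\mu$, the extremal coefficient and the asymmetry coefficient are
$$
\vartheta_{ij}=\ell_{ij}(1,1),\qquad\Delta_{ij}=\ell_{ij}(1,2)-\ell_{ij}(2,1).
$$
The latter vanishes for exchangeable pairs. We put
$$
\DD_*(\hat\ell,\ell)=\max_{i,j\in\II}\max\left(|\hat\vartheta_{ij}-\vartheta_{ij}|,\ |\hat\Delta_{ij}-\Delta_{ij}|\right),
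$$
so that $\DD_*\le6\DD_2$.

\subsection{The Marshall--Olkin distribution}
\label{ssec:MO}

Given events $E_1,\ldots,E_d$ of positive probability in a finite probability space, take $f_i=\one_{E_i}/\Pr(E_i)$ in \eqref{eq:spec}. This is the dependence structure of Marshall and Olkin (1967), which Krupskii and B\'eranger (2025) obtain from a heavy-tailed factor. Disjoint events give $\vartheta_{ij}=2$. If $E_j\subset E_i$ and $\Pr(E_j)=\Pr(E_i)/2$, then $\ell_{ij}(1,2)=5/2$ and $\ell_{ij}(2,1)=2$, so $\Delta_{ij}=1/2$. By inequality \eqref{eq:point} below, this is the largest possible value. Our lower bounds are built from such maximally asymmetric pairs.

\section{A universal class of sparse additive factor models}
\label{sec:model}

A \emph{loading matrix} is a non-negative $d\times M$ matrix $a=(a_{im})$ with unit row sums. Zero columns are deleted, and $|a|$ denotes the number of non-zero entries. For $\sigma\ge0$ and $\eta\in[0,1]$, consider
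\begin{equation}
\label{eq:model}
X_i=\sigma Z_i+\max_{1\le m\le M}\left(V_m+\log b_{im}\right),\qquad b_{im}=(1-\eta)a_{im}+\eta/M,\qquad i\in\II,
\end{equation}
where the $Z_i$ are standard normal, the factors $V_m$ are unit exponential, all are independent, and $\log0=-\infty$. Each factor acts mainly on the variables that load on it, and $\eta$ lets it act weakly on all the others.

\subsection{Limiting distributions}

\begin{prop}
\label{prop:limit}
Let $\xi_i=\exp(\sigma Z_i-\sigma^2/2)$. The vector \eqref{eq:model} has stable tail dependence function
$$
\ell_{a,\sigma,\eta}(\bm x)=\sum_{m=1}^M\E\max_{i\in\II}x_ib_{im}\xi_i .
$$
If $\sigma,\eta>0$, its exponent measure has no mass on the boundary of $(0,\infty)^d$, and has density
\begin{equation}
\label{eq:dens}
\lambda(\bm y)=\frac{(2\pi\sigma^2)^{-(d-1)/2}}{\sqrt d\,\prod_iy_i}\sum_{m=1}^M\exp\left\{\frac{\sigma^2}{2d}-\bar u_m-\frac1{2\sigma^2}\sum_{i\in\II}(u_{im}-\bar u_m)^2\right\},
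\end{equation}
where $u_{im}=\log(y_i/b_{im})+\sigma^2/2$ and $\bar u_m=d^{-1}\sum_iu_{im}$. This density can be evaluated in $O(|a|)$ operations.
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app:limit}.\hfill$\Box$

\medskip
We write $\ell_a=\ell_{a,0,0}$ for the max-linear case.

\medskip
\noindent\textbf{Remark 1:} The Pareto density for exceedances of the sum is $\lambda(\bm y)/d$ on $\{\sum_iy_i>1\}$, so its likelihood needs neither numerical integration nor a treatment of the faces. Simulation is also direct, by the change of measure used in Dombry et al.\ (2016). Draw $i$ uniformly, $m$ with probability $b_{im}$, and $\bm Z$ normal with mean $\sigma\bm e_i$ and identity covariance. Then $W_j=d\,b_{jm}\xi_j/\sum_lb_{lm}\xi_l$ defines a spectral vector of the model.

\subsection{Approximation properties}

The following is our main result.

\begin{prop}
\label{prop:main}
There are absolute constants $c,C>0$ such that the following hold for $0<\eps\le c$ and $2\le k\le d$.
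\begin{enumerate}
\item[i)] For every $d$-variate stable tail dependence function $\ell$, there is a model \eqref{eq:model} with $\sigma,\eta>0$ and $\DD_k(\ell_{a,\sigma,\eta},\ell)\le\eps$ in which each variable has at most $k^{C/\eps}\log d$ non-zero loadings. In particular,
$$|a|\le k^{C/\eps}\,d\log d.$$
\item[ii)] If $d\ge k^{1/\eps}$, there is a $d$-variate Marshall--Olkin function $\ell$ such that every model \eqref{eq:model} with $\DD_k(\ell_{a,\sigma,\eta},\ell)\le\eps$ has
$$|a|\ge k^{c/\eps}\,d\log d.$$
For $k=2$, the same bound holds for every model with $\DD_*(\ell_{a,\sigma,\eta},\ell)\le\eps$.
\item[iii)] If in i) the relative error $\eps$ is only required for the extremal coefficients, that is, for $\bm x\in\{0,1\}^d$ with at most $k$ ones, then $Ck\eps^{-2}\log(d/\eps)$ loadings per variable suffice.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app:main}.\hfill$\Box$

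\medskip
At a fixed accuracy, therefore, $O(d\log d)$ loadings reproduce all $d(d-1)/2$ Pickands functions of any extreme-value distribution, whatever their shapes and directions of asymmetry. For large $d$, this is fewer parameters than the symmetric H\"usler--Reiss model has. Parts ii) and iii) locate the cost: adding $\Delta_{ij}$ to $\vartheta_{ij}$ changes the dependence on $1/\eps$ from polynomial to exponential.

\medskip
\noindent\textbf{Remark 2:} The reason is as follows. Suppose that a variable is maximally asymmetric with each of two asymptotically independent variables. Its spectral function is then the average of theirs, so it needs the factors of both. This relation is stable under errors of size $\eps$, and can be iterated about $1/\eps$ times before the errors add up. The number of factors doubles at each step.

\section{Inference}
\label{sec:inf}

\subsection{Inference from ranks}

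Let $\bm X_1,\ldots,\bm X_n$ be independent copies of a vector $\bm X$ with continuous margins $F_i$, which need not be known. Let $R_{mi}$ be the rank of $X_{mi}$ among $X_{1i},\ldots,X_{ni}$, the largest value having rank one. For integers $1\le r\le s\le n/2$, define
\begin{equation}
\label{eq:est}
\hat a_{im}=\frac{g(R_{mi})}{g(1)+\cdots+g(s)},\qquad g(j)=\frac{\one(j\le s)}{\max(j,r)} .
\end{equation}
Each observation becomes a factor, and each variable loads on the $s$ observations in which it was largest. The result is always a valid extreme-value model. We assume that the tail approximation is accurate for the $k$-variate margins:
\begin{equation}
\label{eq:bias}
\left|\Pr\{1-F_i(X_i)<t_i\text{ for some }i\}-\ell(\bm t)\right|\le\delta\,\ell(\bm t)
\end{equation}
for all $\bm t\in[0,2s/n]^d$ with at most $k$ non-zero coordinates. Nothing is required of the $d$-variate tail at the observed levels.

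\begin{prop}
\label{prop:rank}
Let $2\le k\le d$, $0<\delta\le1/10$ and $0<\alpha<1$. Assume \eqref{eq:bias} and $r\ge6k\delta^{-2}\log(2ds/\alpha)$. Let $\hat\ell=\ell_{\hat a,\sigma,\eta}$, where $\eta\le\delta$ and $\sigma\le\delta(2\log k)^{-1/2}$. Then, with probability at least $1-\alpha$,
$$
1-C\delta\le\frac{\hat\ell(\bm x)}{\ell(\bm x)}\le(1+C\delta)\left\{1+\frac{\log k}{1+\log(s/r)}\right\}
$$
for all $\bm x\ne\bm 0$ with at most $k$ non-zero coordinates. For $\bm x\in\{0,1\}^d$, the term in braces can be replaced by one. If $\bm X$ has the extreme-value copula associated with $\ell$, then \eqref{eq:bias} holds whenever $ks/n\le\delta$.
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app:rank}.\hfill$\Box$

\begin{corol}
\label{cor:rate}
Let $\bm X$ have an arbitrary extreme-value copula, and let $n\ge\max\{C,(\log d)^2\}$. For each of the following statements there are tuning constants, depending only on $n$ and $d$, for which it holds with probability at least $1-1/d$:
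\begin{enumerate}
\item[i)] $\DD_2(\hat\ell,\ell)\le C/\log n$;
\item[ii)] $\max_{i,j}|\hat\vartheta_{ij}-\vartheta_{ij}|\le C\{\log(dn)/n\}^{1/3}$.
\end{enumerate}
\end{corol}

\noindent\textbf{Proof:} Apply Proposition~\ref{prop:rank} with $k=2$, $\alpha=1/d$, $\sigma=\eta=\delta/2$ and $s=\lfloor\delta n/2\rfloor$. For i), take $\delta=1/\log n$ and $r=\lceil12\delta^{-2}\log(2d^2n)\rceil$. Since $\log d\le\sqrt n$, we have $s/r\ge n^{1/3}$ for large $n$. For ii), take $r=s$ and let $\delta$ be a large constant multiple of $\{\log(dn)/n\}^{1/3}$.\hfill$\Box$

\subsection{Limits of inference in polynomial time}

From now on, the data are $n$ independent max-stable vectors with unit Fr\'echet margins. The slow rate in Corollary~\ref{cor:rate}~i) is not caused by a lack of information.

\begin{prop}
\label{prop:slow}
There is an estimator $\tilde a$, computed by a finite exhaustive search, such that for every $\ell$, with probability at least $1-1/d$,
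$$\DD_2(\ell_{\tilde a},\ell)\le C\{\log(dn)/n\}^{1/2}.$$
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app:slow}.\hfill$\Box$

\medskip
One might hope to approach this rate efficiently with another class, such as vines, graphical models or neural generators. To cover all of them, we ask only that the fitted model can be simulated. A \emph{scalable procedure} is a randomised algorithm that reads the observations to polynomially many binary digits, runs in time polynomial in $n$ and $d$, and returns a Boolean circuit which turns fair coin tosses into a vector $\bm W\in[0,d]^d$. The fitted function is $\hat\ell(\bm x)=\E\max_ix_iW_i$, the expectation being over these tosses. To allow for rounding, we do not require $\E W_i=1$ exactly. The means are controlled by the diagonal terms of $\DD_*$, since $\hat\vartheta_{ii}=\E W_i$ and $\vartheta_{ii}=1$. By Remark~1, the estimator \eqref{eq:est} is scalable.

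A one-way function is a function computable in polynomial time that no polynomial-size circuit family inverts, on a random input, with non-negligible probability.

\begin{prop}
\label{prop:hard}
Assume that one-way functions exist. There is an absolute constant $c>0$ with the following property. Fix $\gamma\in(0,1)$ and a scalable procedure. For all sufficiently large $d$ and every $n$ with $\log d\le n\le d^{\gamma}$, there is a $d$-variate Marshall--Olkin function $\ell$ for which
$$
\Pr\left\{\DD_*(\hat\ell,\ell)\le c/\log n\right\}\le1/d .
$$
\end{prop}

\noindent\textbf{Proof:} See Appendix~\ref{app:hard}.\hfill$\Box$

\medskip
Since $\DD_*\le6\DD_2$, the factor model \eqref{eq:est} is rate-optimal among all scalable procedures when $(\log d)^2\le n\le d^\gamma$. Table~\ref{tab:rates} summarises the situation.

\begin{table}[ht!]
\centering
\begin{tabular}{l|l|l}
To be matched for all pairs & Computation & Error of a valid model\\
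\hline
$\ell_{ij}$ & unlimited & $O[\{\log(dn)/n\}^{1/2}]$\\
$\vartheta_{ij}$ only & polynomial & $O[\{\log(dn)/n\}^{1/3}]$\\
$\vartheta_{ij}$ and $\Delta_{ij}$, or $\ell_{ij}$ & polynomial & $\Theta(1/\log n)$
\end{tabular}
\caption{Worst-case errors for $(\log d)^2\le n\le d^\gamma$. The lower bound in the last row assumes that one-way functions exist.}
\label{tab:rates}
\end{table}

\section{Conclusion}
\label{sec:concl}

At any fixed accuracy and for any fixed order of margins, flexibility, parsimony, scalability and the absence of boundary mass are compatible. One class of additive factor models achieves all four for every extreme-value distribution, with the optimal order $d\log d$ of loadings. The conflict between these aims lies in the dependence on the accuracy. Once asymmetry is to be reproduced, that dependence is exponential, both for the number of loadings and for the sample size of a polynomial-time fit in high dimensions.

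These are worst-case results, the constants have not been optimised, and we have made no empirical comparison. The guarantees concern the $k$-variate dependence functions, and not the accuracy of the $d$-variate density. The lower bounds do not prevent a well-chosen parametric model from doing much better on particular data. They show that any such gain must come from an assumption on the dependence, and it would be useful to know the weakest assumptions under which polynomial rates return.

\appendix
\section{Appendix}
\label{sec:app}

\subsection{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}

Put $c_m=\max_ix_ib_{im}e^{\sigma Z_i}$. The $e^{V_m}$ are independent unit Pareto variables, so
$$
t\Pr\left(\max_ix_ie^{X_i}>t\,\Big|\,\bm Z\right)=t\left[1-\prod_m\{1-\min(1,c_m/t)\}\right].
$$
This is at most $\sum_mc_m$ and tends to $\sum_mc_m$ as $t\to\infty$. By dominated convergence, the unconditional limit is $e^{\sigma^2/2}\ell_{a,\sigma,\eta}(\bm x)$. Taking $\bm x=\bm e_i$ gives $\Pr(e^{X_i}>t)\sim e^{\sigma^2/2}/t$ for every $i$, and the first claim follows.

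The exponent measure is the sum over $m$ of the images of $e^{-v}dv\times\Pr(\bm Z\in d\bm z)$ under $y_i=e^vb_{im}\xi_i$. If $\eta>0$, all coordinates are positive. In the $m$-th term, $u_{im}=v+\sigma Z_i$, so $(u_{im})_{i\in\II}$ has density
$$
\int_{\mathbb R}e^{-v}(2\pi\sigma^2)^{-d/2}\exp\left\{-\frac{\sum_i(u_{im}-\bar u_m)^2+d(v-\bar u_m)^2}{2\sigma^2}\right\}dv .
$$
Evaluating the Gaussian integral and dividing by $\prod_iy_i$ gives \eqref{eq:dens}. The $m$-th summand depends only on $\sum_iu_{im}$ and $\sum_iu_{im}^2$. Compute these two sums once with all $b_{im}$ replaced by $\eta/M$, and then make one correction per non-zero loading. The cost is $O(d+M+|a|)=O(|a|)$.\hfill$\Box$

\subsection{Two lemmas on nested margins}

Let $f,g_1,\ldots,g_q$ be non-negative integrable functions on a measure space, with $L^1$ norm $\|\cdot\|$. Their \emph{selector} $B(\omega)$ is the smallest index $b$ that maximises $g_b(\omega)$. We call $(f;g_1,\ldots,g_q)$ a \emph{$\rho$-split} if
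$$
\sum_{b=1}^q\left\|g_b/q-f\,\one(B=b)\right\|\le\rho .
$$

\begin{lemma}
\label{lem:split}
Suppose that the integrals of $f,g_1,\ldots,g_q$ lie in $[1-\eps,1+\eps]$, and put $G=\max_bg_b/q$.
\begin{enumerate}
\item[i)] If $\int G\ge1-\eps$ and $\int\max(f,G)\le1+\eps$, then $(f;g_1,\ldots,g_q)$ is a $6\eps$-split.
\item[ii)] If $q=2$, $\int\max(g_1,g_2)\ge2-\eps$ and $\int\{\max(f,2g_b)-\max(2f,g_b)\}\ge1/2-\eps$ for $b=1,2$, then $(f;g_1,g_2)$ is a $48\eps$-split.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} For i), add the two bounds
$$
\sum_b\|g_b/q-G\one(B=b)\|=\sum_b\int g_b/q-\int G\le2\eps,\qquad
\|f-G\|=\int\{2\max(f,G)-f-G\}\le4\eps .
$$
For ii), checking the cases $y\le x/2$, $x/2\le y\le2x$ and $y\ge2x$ shows that
\begin{equation}
\label{eq:point}
\max(x,2y)-\max(2x,y)\le3y/2-x-(y/2-x)_+,\qquad x,y\ge0 .
\end{equation}
Integrating gives $\int(g_b/2-f)_+\le7\eps/2$. Hence $\int\max(f,G)\le1+8\eps$, and i) applies with $8\eps$.\hfill$\Box$

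\medskip
By Section~\ref{ssec:MO}, the Marshall--Olkin functions of an event and of a partition of it into $q$ equally likely parts satisfy these hypotheses with $\eps=0$. Part i) involves margins of order at most $q+1$, and part ii) involves only $\vartheta$ and $\Delta$.

\begin{lemma}
\label{lem:descent}
Let the functions $f_v$ be indexed by the words $v$ of length $|v|\le L$ over an alphabet of $q$ letters. Suppose that $(f_v;f_{v1},\ldots,f_{vq})$ is a $\rho$-split, with selector $B_v$, whenever $|v|<L$. Let $C_\emptyset$ be the whole space and $C_{vb}=C_v\cap\{B_v=b\}$. Then
$$
\sum_{|v|=L}\left\|q^{-L}f_v-f_\emptyset\one_{C_v}\right\|\le L\rho,\qquad\text{and hence}\qquad\Big\|f_\emptyset-q^{-L}\sum_{|v|=L}f_v\Big\|\le L\rho .
$$
\end{lemma}

\noindent\textbf{Proof:} For $|v|=j$, the triangle inequality gives
\begin{align*}
\sum_b\|q^{-j-1}f_{vb}-f_\emptyset\one_{C_{vb}}\|&\le q^{-j}\sum_b\|f_{vb}/q-f_v\one(B_v=b)\|+\sum_b\|(q^{-j}f_v-f_\emptyset\one_{C_v})\one(B_v=b)\|\\
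&\le q^{-j}\rho+\|q^{-j}f_v-f_\emptyset\one_{C_v}\| .
\end{align*}
Sum over the $q^j$ words of length $j$ and use induction. The sets $C_v$, $|v|=L$, partition the space, which gives the second bound.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

\emph{Parts i) and iii).} We use Proposition~\ref{prop:rank}, which is proved independently below. Take $\alpha=1/2$, let $\delta$ be a small constant multiple of $\eps$, and put $\eta=\delta$ and $\sigma=\delta(2\log k)^{-1/2}$. Let $A=6k\delta^{-2}$ and, for an integer $h\ge1$,
$$
r=\lceil2A\log(8dhA)\rceil,\qquad s=hr .
$$
Since $A\log r\le r/2+A\log(2A)$, we have $r\ge A\log(4ds)$, as required. Draw $n\ge ks/\delta$ observations from the max-stable distribution with function $\ell$. With positive probability the bounds of Proposition~\ref{prop:rank} hold, and each row of $\hat a$ has $s$ non-zero entries. The choice $h=\lceil k^{3/\eps}\rceil$ gives $\DD_k\le\eps$ and $s\le k^{C/\eps}\log d$. The choice $h=1$ gives iii).

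\medskip
\noindent\emph{Part ii): the target.} Let $q=\max(2,k-1)$, $K=\lfloor\sqrt d\rfloor$, $K'=\lfloor d/4\rfloor$ and $L=\lfloor c_1/\eps\rfloor$, where $c_1\le1/4$ is a small absolute constant. Then $q^L\le d^{1/4}$, and $d\ge2^{1/\eps}$ is large. Take a uniform random word of length $L$ over $q$ letters, and independent fair bits $\beta_1,\ldots,\beta_K,\beta'_1,\ldots,\beta'_{K'}$. Let $A_v$ be the event that the word begins with $v$. Let $\ell$ be the Marshall--Olkin function of the events
$$
A_v\quad(|v|\le L),\qquad A_v\cap\{\beta_p=b\}\quad(|v|=L,\ p\le K),\qquad\{\beta'_p=b\}\quad(p\le K'),
$$
where $b\in\{0,1\}$. There are at most $2d^{1/4}+2d^{3/4}+d/2\le d$ of them, and we add copies of $A_\emptyset$ to reach $d$. These events come with three kinds of partitions into equally likely parts: $A_v$ by the next letter when $|v|<L$, $A_v$ by $\beta_p$ when $|v|=L$, and $A_\emptyset$ by $\beta'_p$.

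Consider a model as in ii). Its spectral functions are $f_i(m,\bm Z)=b_{im}\xi_i$, with respect to the product of counting measure and the law of $\bm Z$. In every case $\DD_*\le6\eps$, and if $q>2$ we also have $\DD_{q+1}\le\eps$. So each of the partitions satisfies the hypotheses of Lemma~\ref{lem:split}, with $O(\eps)$ in place of $\eps$.

\medskip
\noindent\emph{Removing $\sigma$ and $\eta$.} Take any of the binary partitions, with functions $(f;g_1,g_2)$. It is an $O(\eps)$-split, so $\int\min(g_1,|g_1-2f|)=O(\eps)$. Suppose that $\sigma>0$, and fix $m$ and the noise variable of $g_1$, with $g_1>0$. Either $f=0$, or $\log(2f/g_1)$ is normal with variance $\sigma^2$ and so exceeds $\sigma/2$ in absolute value with probability at least $1/2$. Thus the integral is at least $(1-e^{-\sigma/2})/2$, and $\sigma=O(\eps)$.

Consequently $\|f_i-b_{i\cdot}\|=\E|\xi_i-1|=O(\eps)$ for all $i$. Next, $\int\min(g_1,g_2)=2-\int\max(g_1,g_2)=O(\eps)$, while $\sum_m\min(b_{im},b_{jm})\ge\eta$ for all $i,j$. Hence $\eta=O(\eps)$, and $\|f_i-a_{i\cdot}\|=O(\eps)$ for all $i$.

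Replacing each $f_i$ by the row $a_{i\cdot}$ therefore changes the integrals in Lemma~\ref{lem:split} by $O(\eps)$, uniformly in $q$. Viewed as functions on $\{1,\ldots,M\}$, the rows form a $\rho$-split for each of our partitions, with $\rho=C\eps$. We choose $c_1$ and the upper limit on $\eps$ so that $(L+1)\rho\le1/20$.

\medskip
\noindent\emph{Counting loadings.} Write $a_v$ for the row of $A_v$, also viewed as a probability measure on the factors, and $a_{v,p}$ for the row of $A_v\cap\{\beta_p=1\}$. Fix $p_0\le K'$. Let $S$ be the set of factors on which at least one of the two variables $\{\beta'_{p_0}=b\}$ has a non-zero loading. The corresponding split gives $a_\emptyset(S^c)\le\rho$. With $C_v$ as in Lemma~\ref{lem:descent}, put $S_v=S\cap C_v$. Then
$$
q^{-L}\sum_{|v|=L}a_v(S_v^c)\le L\rho+a_\emptyset(S^c)\le1/20 .
$$
So $a_v(S_v^c)\le1/10$ for at least half of the words of length $L$. Fix such a word $v$. For each $p\le K$, the split by $\beta_p$ provides a set $T_p$ of factors with $\|a_{v,p}-2a_v\one_{T_p}\|\le2\rho$. If $T_p\cap S_v=T_{p'}\cap S_v$ for some $p\neq p'$, then
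$$
\|a_{v,p}-a_{v,p'}\|\le4\rho+2a_v(S_v^c)\le2/5 .
$$
But the true extremal coefficient of this pair is $3/2$, so
$$
\|a_{v,p}-a_{v,p'}\|=2\|\max(a_{v,p},a_{v,p'})\|-2\ge1-O(\eps),
$$
a contradiction. Hence $S_v$ has at least $K$ distinct subsets, and $|S_v|\ge\log_2K$. The $S_v$ are disjoint, so $|S|\ge\frac12q^L\log_2K$. Summing over $p_0$ gives
$$
|a|\ge\tfrac12K'q^L\log_2K\ge k^{c/\eps}\,d\log d,
$$
because $q\ge\sqrt k$ and $\eps$ is small.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:rank}}
\label{app:rank}

\emph{Counting exceedances.} Let $U_{mi}=1-F_i(X_{mi})$. Call $\bm t\ne\bm 0$ admissible if it has at most $k$ non-zero coordinates, all in $[r,s]$. Define
$$
N(\bm t)=\#\{m:R_{mi}\le t_i\text{ for some }i\},\qquad N^{\pm}(\bm t)=\#\{m:U_{mi}<(1\pm3\delta)t_i/n\text{ for some }i\}.
$$
By \eqref{eq:bias}, the binomial variable $N^\pm(\bm t)$ has mean between $(1-\delta)(1\pm3\delta)\ell(\bm t)$ and $(1+\delta)(1\pm3\delta)\ell(\bm t)$. This mean is at least $r/2$. By Chernoff's inequality, $N^\pm(\bm t)$ deviates from it by a fraction greater than $\delta$ with probability at most $2\exp(-\delta^2r/6)$. There are at most $(ds)^k$ admissible integer vectors, and $4(ds)^k\exp(-\delta^2r/6)\le\alpha$. We work on the event that none of these deviations occurs.

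Since $(1-3\delta)(1+\delta)^2\le1\le(1+3\delta)(1-\delta)^2$, we have $N^-(j\bm e_i)\le j\le N^+(j\bm e_i)$ for all integers $j\in[r,s]$. Therefore
$$
U_{mi}<(1-3\delta)j/n\quad\Longrightarrow\quad R_{mi}\le j\quad\Longrightarrow\quad U_{mi}<(1+3\delta)j/n,
$$
and $N^-(\bm t)\le N(\bm t)\le N^+(\bm t)$ for admissible integer vectors. Rounding a real admissible vector down leaves $N$ unchanged, and changes $\ell$ by a fraction at most $1/r\le\delta$. Hence
\begin{equation}
\label{eq:count}
N(\bm t)=\{1+O(\delta)\}\ell(\bm t)\qquad\text{for all admissible $\bm t$, and for $\bm t=\bm 0$.}
\end{equation}

\medskip
\noindent\emph{Averaging over thresholds.} Fix $\bm x\neq\bm 0$ with at most $k$ non-zero coordinates. For $u>0$, put $t_i(u)=\min(s,x_i/u)\one(x_i/u\ge r)$. Then $x_ig(j)\ge u$ if and only if $j\le t_i(u)$, so \eqref{eq:count} gives
\begin{equation}
\label{eq:layer}
\sum_m\max_ix_ig(R_{mi})=\int_0^\infty N\{\bm t(u)\}\,du=\{1+O(\delta)\}\int_0^\infty\ell\{\bm t(u)\}\,du .
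\end{equation}
Let $\Lambda=1+\log(s/r)$. We have $\int_0^\infty t_i(u)\,du=\Lambda x_i$. By convexity and homogeneity, the last integral in \eqref{eq:layer} is at least $\Lambda\ell(\bm x)$. Equality holds for $\bm x\in\{0,1\}^d$, since $\bm t(u)$ is then proportional to $\bm x$. In general, $\ell\{\bm t(u)\}\le\min\{ks,\ell(\bm x)/u\}$, and $\bm t(u)=\bm 0$ for $u>\ell(\bm x)/r$. So the integral is at most
$$
\int_0^{\ell(\bm x)/r}\min\{ks,\ell(\bm x)/u\}\,du=(\Lambda+\log k)\,\ell(\bm x).
$$
The denominator in \eqref{eq:est} is $1+\sum_{r<j\le s}1/j$, which lies in $[\Lambda-1/r,\Lambda]$. Dividing by it proves the stated bounds for $\ell_{\hat a}$.

\medskip
\noindent\emph{Adding $\sigma$ and $\eta$.} For any loading matrix $a$, Jensen's inequality gives $\ell_{a,\sigma,\eta}\ge(1-\eta)\ell_a$. In the other direction, $\sum_m\max_ix_ib_{im}\le(1-\eta)\ell_a(\bm x)+\eta\max_ix_i\le\ell_a(\bm x)$. For $\sigma>0$ and $p=(2\log k)^{1/2}/\sigma\ge1$, it follows that
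$$
\frac{\ell_{a,\sigma,\eta}(\bm x)}{\ell_a(\bm x)}\le\E\max_{i\le k}\xi_i\le(k\,\E\xi_1^p)^{1/p}\le\exp\{\sigma(2\log k)^{1/2}\}\le e^\delta .
$$
This proves the bounds for $\hat\ell$.

Finally, for an extreme-value copula the probability in \eqref{eq:bias} is $1-e^{-z}$, where $z=\ell\{-\log(\bm 1-\bm t)\}$. If $ks/n\le\delta$, then $t_i\le\delta$ and $\ell(\bm t)\le2\delta$, so $\ell(\bm t)\le z\le(1+\delta)\ell(\bm t)$. The probability thus lies between $\ell(\bm t)\{1-\ell(\bm t)/2\}\ge(1-\delta)\ell(\bm t)$ and $(1+\delta)\ell(\bm t)$.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:slow}}
\label{app:slow}

Let $\mathcal G$ consist of the vectors with at most two non-zero coordinates, all multiples of $1/n$, and with largest coordinate one. Then $|\mathcal G|\le d^2(n+1)$. Let $\hat p(\bm x)$ be the empirical frequency of $\{x_iX_i\le1,\ i\in\II\}$. By Hoeffding's inequality, with probability at least $1-1/d$, we have $|\hat p-e^{-\ell}|\le t=C\{\log(dn)/n\}^{1/2}$ on $\mathcal G$.

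By Carath\'eodory's theorem applied to the mean of $(\max_ix_iW_i)_{\bm x\in\mathcal G}$, some non-negative matrix $a$ with $M=|\mathcal G|+1$ columns has $\ell_a=\ell$ on $\mathcal G$. Its row sums are one, because $\bm e_i\in\mathcal G$. Rounding its entries to multiples of $1/(nM)$, while preserving the row sums, changes $\ell_a$ by at most $2/n$ on $\mathcal G$. Among the finitely many matrices of this rounded form, let $\tilde a$ minimise $\max_{\mathcal G}|\hat p-e^{-\ell_{\tilde a}}|$. Then $|e^{-\ell_{\tilde a}}-e^{-\ell}|\le2t+2/n$ on $\mathcal G$. Both dependence functions take values in $[1,2]$ on $\mathcal G$, are homogeneous, and are $1$-Lipschitz in each coordinate. The result follows.\hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

We use three published results.
\begin{enumerate}
\item[(F1)] \emph{Signatures} (Rompel, 1990; Goldreich, 2004, Section~6.4). If one-way functions exist, there is a signature scheme for messages of up to $\kappa$ bits, whose key generation, signing and verification take time polynomial in $\kappa$, with the following security. A polynomial-size adversary receives the verification key and may request signatures of messages of its choice. The probability that it outputs a valid signature of any other message is eventually smaller than every negative power of $\kappa$.
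\item[(F2)] \emph{Codes} (Spielman, 1996). There are a constant $\delta_0>0$ and a polynomial-time encoding $\Enc$ of binary strings, with linear output length, that can be decoded in polynomial time from any corruption of a fraction at most $\delta_0$ of its bits.
\item[(F3)] \emph{Proofs of proximity} (Ben-Sasson et al., 2006; Dinur, 2007, Section~9). For each $\delta_1>0$ there is $\gamma_0>0$ with the following property. A Boolean circuit can be transformed in polynomial time into a list of clauses, each with three literals, in its input bits and additional proof bits. Given an accepted input, proof bits satisfying all the clauses can be computed in polynomial time. If an assignment violates a fraction less than $\gamma_0$ of the clauses, its input part is within relative Hamming distance $\delta_1$ of an accepted input.
\end{enumerate}
In (F3), the constant-size constraints of the cited constructions have been rewritten as clauses in the usual way. We take $\delta_1=\delta_0/2$, so $\gamma_0$ is an absolute constant.

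The target will carry one signature for each of many messages. A sample reveals few of them, while an accurate model must contain most of them.

\medskip
\noindent\emph{Step 1: the target.} Let $T=\lceil4\log_2d\rceil$, and let $L$ be the smallest integer with $2^L\ge4nT$. Since $n\ge\log d$, we have $L+1\le4\log n$ for large $d$. Let $\kappa=\lfloor d^{c_2}\rfloor$, with $c_2>0$ chosen below, so that $L\le\kappa$ for large $d$. Generate keys, and a signature $\tau_w$ of every message $w\in\{0,1\}^L$. Pad messages and signatures to a common length, and let $N$ be the length of their encodings.

Apply (F3) to the circuit on $2N$ bits that accepts exactly the strings $(\Enc(w),\Enc(\tau))$ in which $\tau$ is a valid signature of $w\in\{0,1\}^L$. For each clause, introduce two further bits $u,u'$ and the quadratic polynomial
$$
Q=(\text{number of false literals}-u-u')^2 .
$$
A violated clause has $Q\ge1$, and a satisfied clause has $Q=0$ for suitable $u,u'$. From $(w,\tau_w)$ we can thus compute a string $y(w)=(y_1(w),\ldots,y_J(w))$, with $J$ polynomial in $\kappa$, on which every $Q$ vanishes. Its first $N$ bits are $\Enc(w)$ and its next $N$ bits are $\Enc(\tau_w)$. Put $y_0(w)=0$.

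Give the atoms $(w,\beta)\in\{0,1\}^L\times\{0,1\}$ equal probabilities. With $\oplus$ denoting addition modulo two, define
$$
A_v=\{(w,\beta):w\text{ begins with }v\},\qquad H_{p,b}=\{(w,\beta):y_p(w)\oplus\beta=b\}.
$$
Each $H_{p,b}$ contains exactly one atom for each message. Let $\ell$ be the Marshall--Olkin function of the following events:
\begin{itemize}
\item all $A_v$ with $|v|\le L$, and all single atoms;
\item $H_{p,b}$ for $0\le p\le J$ and $b\in\{0,1\}$;
\item $A_v\cap H_{p,1}$ for $0\le p\le N$ and $0<|v|<L$.
\end{itemize}
Their number is at most $2^L\le8Td^\gamma$ times a polynomial in $\kappa$. It is therefore at most $d$ if $c_2$ is small enough, and we add copies of $A_\emptyset$ to reach $d$. Only the events $H_{p,b}$ with $p>N$ depend on the signatures.

\medskip
\noindent\emph{Step 2: the data need few signatures.} If the $Y_o$ are independent unit Fr\'echet variables indexed by the atoms, then $X_E=|E|^{-1}\max_{o\in E}Y_o$ defines a max-stable vector with function $\ell$. To generate an observation, draw all the $Y_o$, and request the signatures of the $T$ messages with the largest values of $\max(Y_{w,0},Y_{w,1})$, unless they are already known. For $E=H_{p,b}$ with $p>N$, take the maximum over the atoms of $E$ belonging to these $T$ messages only. Compute the other coordinates exactly.

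The restricted maximum is correct as soon as $E$ contains the larger atom of one of the $T$ messages. By symmetry, the second coordinates of these $T$ atoms are independent fair bits, independent of the messages and signatures. So all $n$ observations are correct except with probability $nd2^{-T}\le d^{-2}$. Generating the $Y_o$ to finite, polynomial precision adds an exponentially small probability of error. The set $\mathcal M$ of requested messages satisfies $|\mathcal M|\le nT\le2^L/4$.

\medskip
\noindent\emph{Step 3: an accurate model satisfies most clauses.} Let $\eps=c/\log n$, so that $(L+1)\eps\le4c$. Let $\bm W$ be the output of any simulator with $\DD_*(\hat\ell,\ell)\le\eps$. Write $W_E$ for the coordinate of the event $E$, and $W_*$ for that of $A_\emptyset$. On the coin tosses of the simulator, define the measure $d\nu=W_*\,d\Pr$. Its total mass lies in $[1-\eps,1+\eps]$. By Lemma~\ref{lem:split}~ii), whenever a listed event is divided into two listed events of equal probability, the three coordinates of $\bm W$ form a $\rho$-split with $\rho=48\eps$.

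Let $z_p\in\{0,1\}$ be the selector of the split of $A_\emptyset$ into $H_{p,0}$ and $H_{p,1}$, and put $\hat y_p=z_p\oplus z_0$. Then
\begin{equation}
\label{eq:z}
\|W_{H_{p,1}}/2-W_*z_p\|\le\rho .
\end{equation}
The true extremal coefficient of the pair $H_{p,1},H_{p',1}$ is $1+2^{-L}\#\{w:y_p(w)\ne y_{p'}(w)\}$. Using $|x-x'|=2\max(x,x')-x-x'$, we obtain, for $0\le p,p'\le J$,
$$
\nu(\hat y_p\neq\hat y_{p'})=\tfrac12\|W_{H_{p,1}}-W_{H_{p',1}}\|+O(\eps)=2^{-L}\#\{w:y_p(w)\ne y_{p'}(w)\}+O(\eps).
$$
For bits with $y_0=0$, we have $y_p=\one(y_p\ne y_0)$ and $2y_py_{p'}=y_p+y_{p'}-\one(y_p\ne y_{p'})$. Each $Q$ is therefore an affine function of boundedly many such indicators, with bounded coefficients. As $Q\{y(w)\}=0$ for all $w$, it follows that $\int Q(\hat y)\,d\nu=O(\eps)$.

Average over the clauses and apply Markov's inequality. Outside a set of $\nu$-measure $O(\eps)$, the string $\hat y$ violates a fraction less than $\gamma_0$ of the clauses. By (F3), its first $2N$ bits then differ from an accepted input in at most $\delta_0N$ positions. By (F2), the two halves decode to a message $w'$ and a valid signature $\tau'$ of $w'$.

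\medskip
\noindent\emph{Step 4: the decoded message is usually new.} The events $A_v$ and the atoms form a binary tree of depth $L+1$. Let $\hat o=(\hat w,\hat\beta)$ be the atom reached by following the selectors. Lemma~\ref{lem:descent} gives
\begin{equation}
\label{eq:atoms}
\sum_o\left\|2^{-L-1}W_{\{o\}}-W_*\one(\hat o=o)\right\|\le(L+1)\rho .
\end{equation}
In particular, $\nu(\hat w\in\mathcal M)\le(1+\eps)/4+(L+1)\rho$.

For $0\le p\le N$, the events $A_v\cap H_{p,1}$ form a binary tree of depth $L$. Its root is $H_{p,1}$ and its leaves are the atoms in $H_{p,1}$. By Lemma~\ref{lem:descent} again,
$$
\Big\|W_{H_{p,1}}/2-2^{-L-1}\sum_{o\in H_{p,1}}W_{\{o\}}\Big\|\le L\rho/2 .
$$
Together with \eqref{eq:z} and \eqref{eq:atoms}, this yields
$$
\nu\{z_p\neq y_p(\hat w)\oplus\hat\beta\}=\|W_*z_p-W_*\one(\hat o\in H_{p,1})\|=O(L\eps).
$$
Combining the bounds for $p$ and for $0$ gives $\nu\{\hat y_p\ne y_p(\hat w)\}=O(L\eps)$ for $1\le p\le N$. By Markov's inequality, outside a set of $\nu$-measure $O(L\eps)$, the first $N$ bits of $\hat y$ differ from $\Enc(\hat w)$ in at most $\delta_0N$ positions, so that $w'=\hat w$.

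Hence the event that $\tau'$ is a valid signature of a message $w'\notin\mathcal M$ has $\nu$-measure at least $3/4-O(L\eps)$. This is at least $1/2$ if the absolute constant $c$ is small enough. Since $W_*\le d$, the event has probability at least $1/(2d)$ in a single run of the simulator.

\medskip
\noindent\emph{Step 5: the forgery.} Suppose that the proposition fails. Then, for infinitely many $d$ and some $n=n(d)$ in the stated range, the procedure achieves $\DD_*\le\eps$ with probability greater than $1/d$ for every Marshall--Olkin function. This applies to the target of Step~1, whatever the keys and signatures.

Consider an adversary with $d$ and $n$ built in. It generates data as in Step~2, runs the procedure, runs the returned simulator once, and decodes $(w',\tau')$ as in Step~3. For the analysis, we may regard all signatures as drawn in advance and revealed on request. By Steps~2--4, the adversary forges a signature with probability at least $(d^{-1}-2d^{-2})/(2d)$. Its size is polynomial in $d$, and $d$ is polynomial in $\kappa$. This contradicts (F1).\hfill$\Box$

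\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., Vadhan, S., 2006. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.} 36, 889--974.

Boulin, A., B\"ucher, A., 2026. Dimension reduction in multivariate extremes via latent linear factor models. arXiv:2602.23143.

Brinkman, B., Charikar, M., 2005. On the impossibility of dimension reduction in $\ell_1$. \emph{J. ACM} 52, 766--788.

B\"ucher, A., Choi, Y., Effertz, K., Volgushev, S., 2026. Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

Cohen, E., 1997. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. System Sci.} 55, 441--453.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}. Springer.

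Dinur, I., 2007. The PCP theorem by gap amplification. \emph{J. ACM} 54, Article 12.

Dombry, C., Engelke, S., Oesting, M., 2016. Exact simulation of max-stable processes. \emph{Biometrika} 103, 303--317.

Dwork, C., Naor, M., Reingold, O., Rothblum, G., Vadhan, S., 2009. On the complexity of differentially private data release. \emph{Proc. STOC}, 381--390.

Engelke, S., Ivanovs, J., 2021. Sparse structures for multivariate extremes. \emph{Annu. Rev. Stat. Appl.} 8, 241--270.

Foug\`eres, A.-L., Mercadier, C., Nolan, J.P., 2013. Dense classes of multivariate extreme value distributions. \emph{J. Multivariate Anal.} 116, 109--129.

Goix, N., Sabourin, A., Cl\'emen\c{c}on, S., 2015. Learning the dependence structure of rare events: a non-asymptotic study. \emph{Proc. COLT}, 843--860.

Goldreich, O., 2004. \emph{Foundations of Cryptography, Volume II}. Cambridge University Press.

Gudendorf, G., Segers, J., 2012. Nonparametric estimation of multivariate extreme-value copulas. \emph{J. Statist. Plann. Inference} 142, 3073--3085.

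H\"usler, J., Reiss, R.-D., 1989. Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7, 283--286.

Jambulapati, A., Lee, J.R., Liu, Y.P., Sidford, A., 2023. Sparsifying sums of norms. \emph{Proc. FOCS}.

Jan{\ss}en, A., Neblung, S., Stoev, S., 2023. Tail-dependence, exceedance sets, and metric embeddings. \emph{Extremes} 26, 747--785.

Krupskii, P., B\'eranger, B., 2025. Parsimonious factor models for asymmetric dependence in multivariate extremes. arXiv:2512.03543.

Krupskii, P., Huser, R., Genton, M.G., 2018. Factor copula models for replicated spatial data. \emph{J. Amer. Statist. Assoc.} 113, 467--479.

Marcon, G., Padoan, S.A., Naveau, P., Muliere, P., Segers, J., 2017. Multivariate nonparametric estimation of the Pickands dependence function using Bernstein polynomials. \emph{J. Statist. Plann. Inference} 183, 1--17.

Marshall, A.W., Olkin, I., 1967. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.} 62, 30--44.

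Reich, B.J., Shaby, B.A., 2012. A hierarchical max-stable spatial model for extreme precipitation. \emph{Ann. Appl. Stat.} 6, 1430--1451.

Rompel, J., 1990. One-way functions are necessary and sufficient for secure signatures. \emph{Proc. STOC}, 387--394.

Spielman, D.A., 1996. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Trans. Inform. Theory} 42, 1723--1731.

Strokorb, K., Schlather, M., 2015. An exceptional max-stable process fully parameterized by its extremal coefficients. \emph{Bernoulli} 21, 276--302.

Ullman, J., Vadhan, S., 2020. PCPs and the hardness of generating synthetic data. \emph{J. Cryptology} 33, 2078--2112.

Zhong, P., Sisson, S.A., B\'eranger, B., 2024. Fast and flexible inference for spatial extremes. arXiv:2407.13958.

\endgroup
\end{document}
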